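\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Fundamental Limit of Noisy Synchronization in Linear Cooperative Networks with Local and Transmission Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a large network can synchronize in the presence of noise, local delays, and link-dependent transmission delays. The couplings are linear, nonnegative, and constant in time, and there are no self-links. For a common local delay $\tau$ and noise intensity $D$, we prove that the infimum of the steady-state width over all directed topologies, weights, and transmission delays tends to $f^*D\tau$ as the network grows. Here $f^*=1/(1-\sin x^*)\approx3.0638$ and $x^*=\cos x^*$. This value was known to be optimal for symmetric networks without transmission delays. We also show that every nearly optimal network follows the same trajectories, in mean square and relative to the network average. For heterogeneous local delays, with bounded node strengths and delay ratios, the lower bound holds with the smallest local delay. In this class the exact limit is $f^*D$ times the mean local delay if the delays are sufficiently close to one another. That law fails when half of the nodes are ten times slower than the rest.
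\end{abstract}

\maketitle

\section{Introduction}

It has long been known that a system which corrects its errors with a time lag cannot correct them arbitrarily fast \cite{Frisch,Hayes}. In networks of agents seeking consensus, this caps the admissible coupling strength \cite{Saber}. Hunt, Korniss, and Szymanski \cite{HuntPRL} showed that in a noisy environment it also caps the quality of synchronization. For symmetric couplings and a single delay $\tau$, each nonuniform Laplacian mode has a variance of at least about $3.06D\tau$. The result was developed analytically in Refs.~\cite{Hod,HuntPRE}. Ghaedsharaf {\it et al.} \cite{Ghaed} gave the constant in closed form and extended the bound to other observables. Related trade-offs have been studied for the risk of large fluctuations \cite{Somarakis} and for networks whose latency grows with connectivity \cite{Ballotta}.

These performance limits rest on an eigenmode decomposition. The general model of Hunt, Szymanski, and Korniss \cite{HuntPRE} has a local delay at each node and a separate transmission delay on each link, and it has no such decomposition. Stability criteria are available \cite{Tian,HuntPLA,HuntPRE}, but its width has been obtained only numerically or in special cases. Ref.~\cite{Ghaed} likewise leaves nonuniform delays and directed couplings for separate investigation. To our knowledge, the only lower bound for the general model has been the causal one, essentially $2D\tau$, which expresses that the most recent noise cannot yet have been corrected \cite{Astrom}.

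There are good reasons to suspect that a well-designed network could beat $3.06D\tau$. A controller with memory can predict the effect of its pending corrections \cite{Smith} and reach the causal bound \cite{Astrom}. Transmission delays supply memory, since a node hears its own past echoed by its neighbors. Moreover, for delay-coupled oscillators, directed and heterogeneous networks can be more stable than the complete graph \cite{Barioni}. So is $3.06D\tau$ a property of delayed coordination, or only of the networks that can be diagonalized?

Here we answer this question for static, nonnegative, linear couplings without self-links. If the local delays are equal, no choice of topology, weights, and transmission delays improves the constant in the limit of large networks. If they are unequal, and node strengths and delay ratios are bounded, the same bound holds with the smallest local delay. The optimum is then proportional to the mean local delay up to a critical heterogeneity, beyond which fast nodes can profitably serve as memory for slow ones. The proof uses no network spectrum. It compares, link by link, what a node gains from an echo with the disturbance that the echo causes at other nodes.

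\subsection{The Model}

Following Ref.~\cite{HuntPRE}, the states of $N$ nodes obey
\begin{equation}
\partial_t h_i(t)=-\sum_{j\ne i}C_{ij}\left[h_i(t-\tau_i)-h_j(t-\tau_i-\tau^{\rm tr}_{ij})\right]+\eta_i(t),
\label{model}
\end{equation}
with $h_i(t)=0$ for $t\le0$ and $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$. Throughout, a {\em network} is a choice of constants $C_{ij}\ge0$ (with $C_{ii}=0$), $\tau_i>0$, and $\tau^{\rm tr}_{ij}\ge0$. Neither couplings nor delays need be symmetric. We write
\[
C_i=\sum_jC_{ij},\qquad C_j^{\rm out}=\sum_iC_{ij},\qquad \tau=\min_i\tau_i,
\]
and denote averages over nodes by a bar. The steady-state width is
\begin{equation}
\langle w^2\rangle=\lim_{t\to\infty}\frac1N\sum_i\left\langle[h_i(t)-\bar h(t)]^2\right\rangle ,
\end{equation}
and the network is synchronizable if it is finite. The mean $\bar h$ itself need not be stable.

\subsection{Coordination without Transmission Delays}

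Let $C_{ij}=C_{ji}$, $\tau_i=\tau$, and $\tau^{\rm tr}_{ij}=0$. A Laplacian mode with eigenvalue $\lambda$ then obeys $\partial_th(t)=-\lambda h(t-\tau)+\eta(t)$. For $0<\lambda\tau<\pi/2$ its stationary variance is $D\tau f(\lambda\tau)$, with $f(x)=(1+\sin x)/(x\cos x)$ \cite{KM}. The minimum of $f$ is given by \cite{HuntPRE,Ghaed}
\begin{equation}
x^*=\cos x^*=0.739085\ldots,\qquad f^*=f(x^*)=\frac1{1-\sin x^*}=3.0638\ldots .
\end{equation}
The best network in this class is the complete graph with $C_{ij}=x^*/(N\tau)$, for which
\begin{equation}
\langle w^2\rangle=f^*D\tau\,(1-1/N).
\label{complete}
\end{equation}

\section{Arbitrary Couplings and Transmission Delays}

\subsection{The Lower Bound}

Let $r_0>1$ be a universal constant, to be fixed in the proof, and put $T_i=\min(\tau_i,r_0\tau)$. For equal local delays, $T_i=\tau$. We compare the network with $N$ independent, optimally tuned variables driven by the {\em same} noise,
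\[
\partial_th_i^*(t)=-(x^*/T_i)\,h_i^*(t-T_i)+\eta_i(t),
\]
also started from zero, and define the distance
\begin{equation}
d^2=\lim_{t\to\infty}\frac1N\sum_i\left\langle[h_i(t)-\bar h(t)-h_i^*(t)]^2\right\rangle .
\end{equation}

\begin{theorem}
Every synchronizable network (\ref{model}) in one of the following classes satisfies
\begin{equation}
\langle w^2\rangle\ \ge\ f^*D\,\bar T+\frac{d^2}{2500}-D\tau\,{\cal E}_N ,
\label{main}
\end{equation}
whatever its transmission delays.

(a) All local delays are equal, and the weights are unrestricted. Then ${\cal E}_N=KN^{-1/4}$ with a universal constant $K$.

(b) For all $i$, $\tau_i\le L\tau$ and $C_i\le L/\tau$. Then ${\cal E}_N=KN^{-1/2}$, where $K$ depends only on $L$.

(c) In addition to (b), $C_i^{\rm out}\le L/\tau$ for all $i$, as holds for symmetric couplings. Then ${\cal E}_N=K/N$, where $K$ depends only on $L$.
\end{theorem}

Since $\bar T\ge\tau$, the width is at least $[f^*-o(1)]D\tau$ in each class. Combining (a) with Eq.~(\ref{complete}) gives, for equal local delays,
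\begin{equation}
\lim_{N\to\infty}\ \inf_{\{C_{ij}\},\{\tau^{\rm tr}_{ij}\}}\langle w^2\rangle=f^*D\tau .
\end{equation}
Any sequence of networks attaining this limit has $d^2\to0$. The next three subsections prove Theorem 1, using three lemmas that are established in the Appendices.

\subsection{Green's Functions}

We take $\tau=1$ and put $\theta_{ij}=\tau_i+\tau^{\rm tr}_{ij}-1\ge\tau_i-1$. We write $\|u\|_{>t}$ for the norm in $L^2(t,\infty)$, and $\|u\|$ and $(u,v)$ for the norm and inner product in $L^2(0,\infty)$. Also $x_+=\max(x,0)$. The constant $K$ may change from line to line. It is universal in class (a) and depends only on $L$ otherwise.

Let $G_{ij}(t)$ be the response of node $i$ to a unit impulse at node $j$ at time zero. For large ${\rm Re}\,s$ its Laplace transform is $\hat G(s)=M(s)^{-1}$, where
\begin{equation}
M_{ij}(s)=(s+C_ie^{-s\tau_i})\,\delta_{ij}-C_{ij}e^{-s(1+\theta_{ij})} .
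\end{equation}
Define $m_j=N^{-1}\sum_kG_{kj}$ and $H_{ij}=G_{ij}-m_j$. Then $\langle w^2\rangle=(2D/N)\sum_{ij}\|H_{ij}\|^2$. For a synchronizable network, $\hat H$ is therefore analytic in ${\rm Re}\,s>0$, and there
\begin{equation}
\hat H(s)M(s)=I-N^{-1}{\bf 1}{\bf 1}^T .
\label{HM}
\end{equation}
The diagonal of this identity reads
\begin{equation}
\dot H_{jj}(t)+C_jH_{jj}(t-\tau_j)=\sum_{i\ne j}C_{ij}H_{ji}(t-1-\theta_{ij}),\qquad H_{jj}(0)=1-1/N .
\label{back}
\end{equation}
The right-hand side is the echo. The possibly unstable mean does not appear.

The matrix $M(1/2)$ has nonpositive off-diagonal entries and row sums at least $1/2$. Hence $P=M(1/2)^{-1}$ is given by a convergent Neumann series with nonnegative terms, and its row sums are at most $2$. All errors caused by subtracting the mean will be expressed through
\begin{equation}
\mu_j=\sup_{0\le t\le\tau_{\max}+2}|m_j(t)|+\frac1N\sum_kP_{kj}\ \ge\ \frac1N,
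\qquad
\epsilon_j=\min\{1,(1+C_j^{\rm out})\mu_j\}.
\end{equation}

Next, let $g$ be the optimal scalar response, $\hat g(s)=1/(s+x^*e^{-s})$, and define
\[
J=\|g\|^2=f^*/2=1.5319\ldots,\quad
A(t)=\int_0^\infty\! g(u)g(u+t)\,du,\quad
R(v)=\int_0^\infty\! g(t)A(t+1+v)\,dt .
\]
Adding a small term $-\varepsilon h(t-1-v)$ to the optimal scalar equation changes $\hat g$ by $-\varepsilon e^{-s(1+v)}\hat g^2$ to first order. The change in $\|g\|^2$ is thus
\begin{equation}
-2\varepsilon R(v)+O(\varepsilon^2).
\label{first}
\end{equation}
In particular $R(0)=0$, because $x^*$ is optimal.

For a delay $T$ the corresponding quantities are $\sigma_T=x^*/T$, $g_T(t)=g(t/T)$, $A_T(t)=TA(t/T)$, and $R_T(v)=T^2R(v/T)$. Differentiating $A_T(t)=\int_t^\infty g_T(u-t)g_T(u)\,du$ gives the adjoint equation
\begin{equation}
-A_T'(t)+\sigma_TA_T(t+T)=g_T(t)\qquad(t>0).
\label{adj}
\end{equation}
Finally, put
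\[
E_{ij}=H_{ij}-\delta_{ij}\,g_{T_j},\qquad \delta_j=C_j-\sigma_{T_j},\qquad \vartheta_j=\tau_j-T_j ,
\]
so that $d^2=(2D/N)\sum_{ij}\|E_{ij}\|^2$.

\subsection{The Cost of a Link and the Gain from an Echo}

The comparison is organized by the function
\begin{equation}
\beta(\theta)^2=\begin{cases}
\frac13+\min(1-\theta,\frac13) & 0\le\theta<1,\\[2pt]
0.295\,e^{1-\theta} & \theta\ge1 .
\end{cases}
\end{equation}
The first lemma bounds the benefit of an echo by $\beta$. The second shows that every link has a cost of size $\beta$, which other paths cannot cancel. The third concerns nodes whose strength is mistuned.

\begin{lemma}
If $r_0>1$ is sufficiently close to $1$, then for $1\le T\le r_0$,
\begin{gather}
\|A_T\|_{>2}\le0.4,\qquad \|A_T'\|_{>2}\le0.39,\qquad R_T(v)\le-0.78\,v\quad(0\le v\le\tfrac15),
\label{L1a}\\
4\|A_T\|_{>2+\theta}^2\le0.98\,\beta(\theta)^2\qquad(\theta\ge0).
\label{L1b}
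\end{gather}
\end{lemma}

\begin{lemma}
If $C_{ij}>0$ and $C_j\le\pi/2$, then
\begin{equation}
\beta(\theta_{ij})^2C_{ij}^2\le\|H_{ij}\|^2+\frac13\Bigl(1-\frac{\pi^2}{4C_i^2}\Bigr)_+C_{ij}^2+K\mu_jC_{ij}.
\label{L2}
\end{equation}
\end{lemma}

\begin{lemma}
Let $U(C)=2-C+\frac13C^2+\frac37(\frac76C-1)_+^2$. For every node $j$,
\begin{gather}
\int_0^{\tau_j+2}G_{jj}(t)^2\,dt\ge\vartheta_j+U(C_j),
\label{L3a}\\
0.957\,|\delta_j|\le\|E_{jj}\|+1.24\,\vartheta_j+\sqrt2\,\mu_j .
\label{L3b}
\end{gather}
\end{lemma}

Call node $j$ {\em tuned} if $0.55\le C_j\le\pi/2$, $\vartheta_j\le1/5$, and $\epsilon_j<1$. Fix such a node and write $T=T_j$ and $x=\|E_{jj}\|$. Multiply Eq.~(\ref{back}) by $A_T$, integrate by parts, and use Eq.~(\ref{adj}) and $A_T(0)=TJ$. This gives
\[
(H_{jj},g_T+B)=TJ(1-1/N)+X,
\]
where
\[
B(t)=C_jA_T(t+\tau_j)-\sigma_TA_T(t+T),\qquad
X=\sum_{i\ne j}C_{ij}\bigl(H_{ji},A_T(\cdot+1+\theta_{ij})\bigr).
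\]
Since $R_T(0)=0$, we have $(g_T,B)=C_jR_T(\vartheta_j)$. Substituting $H_{jj}=g_T+E_{jj}$ yields the exact identity
\begin{equation}
\|H_{jj}\|^2-TJ=x^2-2(E_{jj},B)-2C_jR_T(\vartheta_j)+2X-2TJ/N .
\label{identity}
\end{equation}

On $[0,1]$ both $E_{jj}$ and $H_{ji}$ equal $-1/N$, so this interval contributes at most $K\epsilon_j$ to the inner products. For $t>1$ write $B=\delta_jA_T(\cdot+\tau_j)+\sigma_T[A_T(\cdot+\tau_j)-A_T(\cdot+T)]$. By Eqs.~(\ref{L1a}) and (\ref{L3b}),
\[
2\|B\|_{>1}\le0.8|\delta_j|+0.58\,\vartheta_j\le0.836\,x+1.62\,\vartheta_j+K\mu_j .
\]
Furthermore,
\[
-2C_jR_T(\vartheta_j)\ge0.858\,\vartheta_j\ge4.29\,\vartheta_j^2,\qquad
1.62\,\vartheta_jx\le4.29\,\vartheta_j^2+0.153\,x^2,
\]
and $K\mu_jx\le0.001x^2+K'\mu_j^2$. The first three terms on the right of Eq.~(\ref{identity}) therefore sum to at least $0.01x^2-K\epsilon_j$. By Cauchy--Schwarz and Eq.~(\ref{L1b}),
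\[
2|X|\le0.99\sum_{i\ne j}\beta(\theta_{ij})C_{ij}\|H_{ji}\|+K\epsilon_j .
\]
Hence every tuned node satisfies
\begin{equation}
\|H_{jj}\|^2\ge T_jJ+0.01\|E_{jj}\|^2-0.495\sum_{i\ne j}\left[\|H_{ji}\|^2+\beta(\theta_{ij})^2C_{ij}^2\right]-K\epsilon_j .
\label{tuned}
\end{equation}

\subsection{Summation over the Network}

Put $c=1/2500$. Theorem 1 is the inequality
\begin{equation}
\sum_{ij}\|H_{ij}\|^2\ge J\sum_jT_j+c\sum_{ij}\|E_{ij}\|^2-\tfrac12N{\cal E}_N .
\label{goal}
\end{equation}
Note that
\begin{equation}
\sum_{ij}\|E_{ij}\|^2\le2\sum_{ij}\|H_{ij}\|^2+2J\sum_jT_j .
\label{crude}
\end{equation}
Thus Eq.~(\ref{goal}) holds for $N<10$ if $K$ is large, and we assume $N\ge10$.

Let $V_j=T_jJ+\frac16(C_j^2-\pi^2/4)_+$. We claim that every node that is not tuned satisfies
\begin{equation}
\|H_{jj}\|^2\ge1.002\,V_j-K\epsilon_j .
\label{untuned}
\end{equation}
Suppose first that $C_j\le10$ in class (a), or that we are in class (b) or (c). Then $V_j\le K$, and the claim is trivial if $\epsilon_j=1$. Otherwise one of three cases occurs:
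\begin{itemize}
\item If $C_j<0.55$, then $U(C_j)>1.55$.
\item If $C_j>\pi/2$, then $U(C_j)=\frac{11}{12}C_j^2-2C_j+\frac{17}7\ge1.548+\frac14(C_j^2-\pi^2/4)$.
\item If $C_j\le\pi/2$ and $\vartheta_j>1/5$, then $\vartheta_j+U(C_j)>\frac15+U(\frac{12}{11})>1.537$, since $U$ is smallest at $12/11$.
\end{itemize}
We now fix $r_0\le1.001$ so that Lemma 1 holds. In all three cases $\vartheta_j+U(C_j)\ge1.002V_j$. Equation (\ref{L3a}) gives $\|H_{jj}\|\ge(1.002V_j)^{1/2}-K\mu_j$, and the claim follows.

There remains $C_j>10$ in class (a). For $0\le u\le1$ we have $G_{jj}(1+u)=1-C_ju$ and $G_{kj}(1+u)\ge0$ for $k\ne j$. Thus $H_{jj}(1+u)\le(1-1/N)(1-C_ju)$, and integrating the negative part gives
\begin{equation}
\|H_{jj}\|^2\ge0.81\,\frac{(C_j-1)^3}{3C_j}\ge0.19\,C_j^2\ge1.002\,V_j .
\label{hub}
\end{equation}
This proves Eq.~(\ref{untuned}). It also gives $\|E_{jj}\|^2\le2\|H_{jj}\|^2+2V_j\le4\|H_{jj}\|^2+K\epsilon_j$, and therefore
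\begin{equation}
\|H_{jj}\|^2\ge V_j+c\|E_{jj}\|^2-K\epsilon_j\qquad(j\text{ not tuned}).
\label{untuned2}
\end{equation}

Now insert Eq.~(\ref{L2}) in Eq.~(\ref{tuned}), and sum over all nodes using Eq.~(\ref{untuned2}). Each off-diagonal $\|H_{ij}\|^2$ is subtracted with a total coefficient of at most $0.99$. Because $\sum_jC_{ij}^2\le C_i^2$, the middle terms of Eq.~(\ref{L2}) contribute at most $\frac16\sum_i(C_i^2-\pi^2/4)_+$. This is exactly the surplus contained in the $V_i$. Adding the off-diagonal terms $\|H_{ij}\|^2=\|E_{ij}\|^2$ to both sides, we obtain
\begin{equation}
\sum_{ij}\|H_{ij}\|^2\ge J\sum_jT_j+c\sum_{ij}\|E_{ij}\|^2-K\sum_j\epsilon_j .
\end{equation}

It remains to bound the last sum. Since $\min(1,y)\le\sqrt y$ and $\sum_jC_j^{\rm out}=N\bar C$,
\begin{equation}
\sum_j\epsilon_j\le\Bigl[N(1+\bar C)\sum_j\mu_j\Bigr]^{1/2}.
\label{eps}
\end{equation}
In class (b), the path expansion (\ref{paths}) gives $\sum_j\mu_j\le e^{2L(L+2)}+2$, so $\sum_j\epsilon_j\le KN^{1/2}$. In class (c), we have directly $\sum_j\epsilon_j\le(1+L)\sum_j\mu_j\le K$.

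In class (a) we may assume $\sum_{ij}\|H_{ij}\|^2\le2N$, since otherwise Eq.~(\ref{goal}) follows from Eq.~(\ref{crude}). Equation (\ref{hub}) then gives $\sum_jC_j^2\le111N$, so $\bar C\le11$ and $C_{\max}\le11\sqrt N$. Up to time $3$, only paths of at most two steps contribute to Eq.~(\ref{paths}). Hence
\[
\sum_j\mu_j\le3+4\bar C+2\bar C\,C_{\max}\le K\sqrt N ,
\]
and Eq.~(\ref{eps}) gives $\sum_j\epsilon_j\le KN^{3/4}$. This completes the proof of Theorem 1.

\subsection{Implications for Sparse Networks and Trade-offs}

The term $d^2$ shows that transmission delays cannot make up for missing links. Consider equal local delays and symmetric couplings with $C_i\le L/\tau$, on a graph of mean degree $k$. Then, for all transmission delays,
\begin{equation}
\langle w^2\rangle\ge D\tau\Bigl[f^*+\frac{c_L}{k+1}-\frac KN\Bigr],
\label{sparse}
\end{equation}
where $c_L>0$ and $K$ depend only on $L$.

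To see this, put $\Delta=M-\hat g^{-1}I$. Equation (\ref{HM}) becomes $\hat EM=-\hat g\Delta-N^{-1}{\bf 1}{\bf 1}^T$. For $s=i\omega$ with $|\omega|\le1$, we have $|\hat g|\ge1/2$, and the operator norm of $M$ is at most $1+2L$. In the Frobenius norm, therefore, $(1+2L)\|\hat E\|_F\ge\frac12\|\Delta\|_F-1$. Moreover,
\[
\|\Delta\|_F^2=\sum_i(C_i-x^*)^2+\sum_{ij}C_{ij}^2\ge N\left[(\bar C-x^*)^2+\bar C^2/k\right]\ge\frac{N(x^*)^2}{k+1}.
\]
Plancherel's theorem and Theorem 1(c) give Eq.~(\ref{sparse}). The order $1/k$ is correct for large fixed $k$. With probability tending to one as $N\to\infty$, the nontrivial adjacency eigenvalues of a random $k$-regular graph are at most $3\sqrt k$ in modulus \cite{Friedman}. With weights $x^*/(k\tau)$ and no transmission delays, its width is then at most $[f^*+O(1/k)]D\tau$.

Three variations on the complete graph show how little room there is in Theorem 1. We keep $\tau=1$.

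{\em Finite size.} Take $C_{ij}=x^*/(N-1)$ and $\tau^{\rm tr}_{ij}=4$. Each nonuniform mode is the optimal one with an extra term $-x^*h(t-5)/(N-1)$. Equation (\ref{Rexp}) gives $R(4)\approx0.109$, so by Eq.~(\ref{first}),
\[
\langle w^2\rangle=f^*D(1-1/N)-4x^*R(4)\,D/N+O(N^{-2}).
\]
Transmission delays thus do beat Eq.~(\ref{complete}) for every large finite $N$. The order $1/N$ in Theorem 1(c) cannot be improved.

{\em Self-links.} Take $C_{ij}=(x^*-\varepsilon)/N$ without transmission delays, and give each node a self-link of weight $\varepsilon$ and transmission delay $1/5$. The variance of each mode changes by $4D\varepsilon R(1/5)+O(\varepsilon^2)$, which is negative for small $\varepsilon$ and independent of $N$. An echo that disturbs no other node breaks the limit.

{\em Bursts.} In the spirit of act-and-wait control \cite{Insperger}, take $C_{ij}(t)=p(t)/N$. Here $p=1/\varepsilon$ during one interval of length $\varepsilon$ in each period $1+\varepsilon$, and $p=0$ otherwise. Each burst subtracts the deviation recorded just after the preceding burst. As $\varepsilon\to0$, an impulse is thus removed completely after a time uniformly distributed in $[1,2]$. The time-averaged variance of each mode tends to $3D<f^*D$. The restriction to static couplings is therefore also needed.

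\section{Heterogeneous Local Delays}

If every node behaved as an isolated optimal variable with its own delay, the width would be $f^*D\bar\tau$. This value can always be approached, and it can sometimes be beaten.

\begin{theorem}
(a) For $N$ sufficiently large in terms of $L$, and any local delays in $[\tau,L\tau]$, there is a network with $C_i\le1/\tau$ and
\[
\langle w^2\rangle\le f^*D\bar\tau+KD\tau N^{-1/3},
\]
where $K$ depends only on $L$.

(b) There is $\kappa>0$ such that, for all large even $N$, if half of the local delays equal $\tau$ and half equal $10\tau$, some network with $C_i\le1/\tau$ has $\langle w^2\rangle\le(f^*-\kappa)D\bar\tau$.
\end{theorem}

Say that the {\em mean-delay law} holds at ratio $r$ if, for each fixed $L\ge1$, the infimum of the width over networks with $C_i\le L/\tau$ is $[f^*+o(1)]D\bar\tau$, uniformly over local delays in $[\tau,r\tau]$. If it holds at $r$, it holds at all smaller ratios. For $r\le r_0$ we have $\bar T=\bar\tau$, so Theorems 1(b) and 2(a) prove the law. By Theorem 2(b) it fails at $r=10$. Hence there is a critical ratio
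\begin{equation}
1<r_c\le10,
\end{equation}
below which the law holds and above which it fails.

\subsection{Networks without Echoes}

We prove Theorem 2(a) with $\tau=1$ and no transmission delays. Node $1$ has no inputs. A set $S$ of $n=\lceil N^{1/3}\rceil$ other nodes listens only to node $1$, with strength $1/n$. Let $y$ be the average state of $S$. Each remaining node $i$ listens uniformly to $S$ with total strength $x^*/\tau_i$, so that
\[
h_i-y=g_{\tau_i}*(\eta_i-\dot y).
\]
The term $\eta_i$ contributes exactly $f^*D\tau_i$ to the variance and is independent of $y$.

For $k\in S$, the Laplace transform of $\dot h_k$ is
\[
\frac{s\,\hat\eta_k+n^{-1}e^{-s\tau_k}\hat\eta_1}{s+n^{-1}e^{-s\tau_k}} .
\]
If $n\ge4L$, this filter is stable and $|i\omega+n^{-1}e^{-i\omega\tau_k}|^2\ge n^{-2}+\omega^2/2$. The power spectrum of $\dot y$ is then at most $4D[n^{-1}+(1+n^2\omega^2)^{-1}]$. Since $\hat g_{\tau_i}$ is bounded and square integrable on the imaginary axis, $\dot y$ contributes $O(D/n)$ to the variance of $h_i-y$.

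For node $1$ and the nodes of $S$, the variance of $h_k-y$ is $O(Dn)$. Finally, $\sum_i(h_i-\bar h)^2\le\sum_i(h_i-y)^2$. Therefore $\langle w^2\rangle\le f^*D\bar\tau+O(D/n+Dn^2/N)$, as claimed.

\subsection{Fast Nodes as Memory}

For Theorem 2(b) we rescale time so that the local delays are $1$ and $\rho=1/10$. Start from the preceding network and group all but $O(n)$ of the remaining nodes into slow--fast pairs. Each member of a pair moves a small weight $\varepsilon$ from $S$ to its partner. One of the two new links has transmission delay $0.9$ and the other has none, so a round trip takes total time $2$.

The equations for $h_i-y$ within a pair contain $y$ only through a bounded filter of $\dot y$, which again contributes $O(D/n)$. The response of the pair to its own noise is
\[
\frac1{1-\varepsilon^2e^{-2s}\hat g\hat g_\rho}
\begin{pmatrix}\hat g&\varepsilon e^{-1.9s}\hat g\hat g_\rho\\ \varepsilon e^{-0.1s}\hat g\hat g_\rho&\hat g_\rho\end{pmatrix},
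\]
which is stable for small $\varepsilon$. The sum of the squared norms of its entries is
\begin{equation}
(1+\rho)J+2\varepsilon^2\left(\|g*g_\rho\|^2+I_1+I_2\right)+O(\varepsilon^4),
\label{pair}
\end{equation}
where
\[
I_1=\int_0^\infty g_\rho(u)R(1+u)\,du,\qquad I_2=\int_0^\infty g(u)R_\rho(1.9+u)\,du .
\]

We have $|\hat g(i\omega)|^{-2}=(x^*)^2+\omega^2-2x^*\omega\sin\omega\ge0.27$. For $|\omega|\le1.3$ this follows from $\omega\sin\omega\le\omega^2-\omega^4/7$, and otherwise from the lower bound $(|\omega|-x^*)^2$. Hence $\|g*g_\rho\|^2\le\rho^2J/0.27<0.057$.

The expansion (\ref{Rexp}) gives $|I_2|<10^{-6}$. In the notation of Appendix \ref{appA}, it also gives, to within $10^{-4}$,
\[
I_1\simeq2\,{\rm Re}\left[a_0\,\hat g(p_0)\,e^{-2p_0}\rho\,\hat g(\rho p_0)\right]=-0.0662\ldots .
\]
The coefficient of $\varepsilon^2$ in Eq.~(\ref{pair}) is thus negative. Fixing a small $\varepsilon$ and letting $N\to\infty$ proves Theorem 2(b).

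The mechanism is visible in the powers of $\rho$. The cost of the echo is of order $\rho^2$, because the fast node suppresses disturbances quickly. Its benefit to the slow node is of order $\rho$.

\section{Summary}

For static, nonnegative, linear couplings without self-links and with a common local delay, $3.0638\ldots D\tau$ is the exact large-network limit of synchronization. Directed links, hubs of any strength, and individually designed transmission delays cannot lower it. The bound follows from a balance on each link: the memory supplied by an echo is worth less than the fluctuations it spreads. The same balance shows that nearly optimal networks have nearly identical fluctuations, and that undirected networks of bounded strength and mean degree $k$ pay a penalty of at least order $1/k$.

With bounded strengths, the balance survives weak heterogeneity of the local delays and is reversed by strong heterogeneity. We have not located the critical ratio $r_c$, and our proof gives a lower bound only slightly above one. The optimal width beyond $r_c$ is also undetermined. Negative and nonlinear couplings lie outside the present argument.

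\appendix

\section{The Optimal Scalar Response}
\label{appA}

Here we prove Lemma 1. All decimals are rounded values of explicit functions of $x^*$ and of one complex number $p_0$.

The poles of $\hat g$ are the points $-p$ with $pe^{-p}=x^*$. Since $1/e<x^*<\pi/2$, these roots are nonreal and simple, and ${\rm Re}\,p>0$ \cite{Hayes}. A root with ${\rm Im}\,p=\omega>0$ has ${\rm Re}\,p=\omega\cot\omega$ and solves
\[
\frac{\omega}{\sin\omega}\,e^{-\omega\cot\omega}=x^*,\qquad 2\pi k<\omega<2\pi k+\pi/2,
\]
for some integer $k\ge0$. The left side has logarithmic derivative $[(1-\omega\cot\omega)^2+\omega^2]/\omega>0$, so each interval contains exactly one root $p_k$. For $k=0$ one finds $1.13606<\omega<1.13607$, and
\[
p_0=\gamma+i\omega_0=0.52754+1.13606\,i .
\]

The usual residue expansion \cite{Bellman} of $A(t)=(2\pi i)^{-1}\int\hat g(s)\hat g(-s)e^{st}ds$ gives
\[
A(t)=2\,{\rm Re}\sum_{k\ge0}a_ke^{-p_kt},\qquad
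a_k=\frac{\hat g(p_k)}{1-p_k},\qquad
\hat g(p_k)=\frac1{p_k+(x^*)^2/p_k}.
\]
Numerically, $a_0=0.79158\,e^{0.37110i}$ and $\hat g(p_0)=0.97395\,e^{-0.80559i}$. For $k\ge1$ we have
\[
{\rm Re}\,p_k=\ln(|p_k|/x^*)>2,\qquad |1-p_k|>2\pi k,\qquad |\hat g(p_k)|<1/(6.19k).
\]
Consequently $2\sum_{k\ge1}|a_k|<0.085$ and $2\sum_{k\ge1}|a_k\hat g(p_k)|<0.014$.

Let $A_0$ be the $k=0$ term. Then $\|A-A_0\|_{>t}\le0.0425\,e^{-2t}$, and direct integration gives
\begin{equation}
\|A_0\|_{>t}^2=|a_0|^2e^{-2\gamma t}\left[\frac1\gamma+\frac{\cos(2\omega_0t+\omega_0-2\arg a_0)}{|p_0|}\right].
\end{equation}
This equals $0.2587$ at $t=1$ and $0.1575$ at $t=2$. With the cosine replaced by $1$, it equals $0.07124\,e^{-2\gamma(t-3)}$. Hence
\begin{equation}
\|A\|_{>1}<0.515,\qquad \|A\|_{>2}<0.398,\qquad 4\|A\|_{>t}^2\le0.287\,e^{-2\gamma(t-3)}\quad(t\ge2).
\label{Anum}
\end{equation}
For $t>1$ we have $A'(t)=-x^*A(t-1)$, so $\|A'\|_{>2}<0.381$. The first two bounds in Eq.~(\ref{L1a}) are therefore strict at $T=1$, and persist for $T$ near $1$.

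Integrating the expansion of $A$ against $g$ gives
\begin{equation}
R(v)=2\,{\rm Re}\left[a_0\hat g(p_0)e^{-p_0(1+v)}\right]+R_1(v),\qquad |R_1(v)|\le0.014\,e^{-2(1+v)} .
\label{Rexp}
\end{equation}
Differentiating the series and using $p_ke^{-p_k}=x^*$, we find for $0\le v\le1/5$ that
\[
-R'(v)\ge x^*\left[1.541\,e^{-\gamma v}\cos(\omega_0v+0.435)-0.014\right]>0.79 .
\]
Indeed, the bracket decreases on this interval and exceeds $1.079$ at $v=1/5$. Since $R(0)=0$ and $R_T(v)=T^2R(v/T)$, the third bound in Eq.~(\ref{L1a}) follows.

For $\theta\le2/3$, Eq.~(\ref{L1b}) follows from $4(0.4)^2<0.98\times\frac23$. For $\theta\ge2/3$ and $T$ near $1$, Eq.~(\ref{Anum}) gives
\[
4\|A_T\|_{>2+\theta}^2\le0.287\,T^3\exp\{-2\gamma[(2+\theta)/T-3]\}.
\]
At $T=1$ the right side is less than $0.41$ at $\theta=2/3$, and equals $0.287<0.98\times0.295$ at $\theta=1$. These strict inequalities persist for $T$ near $1$. On $[2/3,1)$, Eq.~(\ref{L1b}) follows because the right side is convex in $\theta$ while $\beta^2$ is affine. On $[1,\infty)$ it follows because $2\gamma/T\ge1$ for $T\le1.05$.

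\section{The Response across a Link}

Here we prove Lemma 2. Iterating the integral form of Eq.~(\ref{model}) gives
\begin{equation}
G_{ij}(t)=\sum_{n\ge0}\ \sum_{i=i_0,i_1,\ldots,i_n=j}(\text{weight})\,\frac{(t-\text{delay})_+^n}{n!}.
\label{paths}
\end{equation}
A step $k\to l$ with $l\ne k$ has weight $C_{kl}$ and delay $1+\theta_{kl}\ge\tau_k$. A step $k\to k$ has weight $-C_k$ and delay $\tau_k$. Along a path, weights multiply and delays add. Every step takes time at least $1$.

Write $\theta=\theta_{ij}$ and $q=\min(1,\pi^2/4C_i^2)$. It suffices to show that
\begin{equation}
\|H_{ij}\|\ge\tilde\beta\,C_{ij}-K\mu_j\quad\text{for some $\tilde\beta\in[0,1]$ with}\quad\tilde\beta^2\ge\beta(\theta)^2-\tfrac13(1-q),
\label{tb}
\end{equation}
since then $\|H_{ij}\|^2\ge\tilde\beta^2C_{ij}^2-2K\mu_jC_{ij}$.

\subsection{Short Delays}

Let $\theta<1$, $t\le3$, and $u=t-1-\theta$. The only negative terms in Eq.~(\ref{paths}) come from the paths $i\to i\to j$ and $i\to j\to j$. Thus
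\[
G_{ij}(t)\ge C_{ij}\left[u_+-\tfrac12(C_i+C_j)(u-1)_+^2\right].
\]
The bracket equals $u$ on $[0,1]$ and is at least $1$ for $1\le u\le1+2/(C_i+C_j)$. Because $C_j\le\pi/2$, we have $2/(C_i+C_j)\ge q/3$. Since $u$ ranges up to $2-\theta$,
\[
\int_0^3G_{ij}^2\,dt\ge C_{ij}^2\left[\tfrac13+\min(1-\theta,q/3)\right].
\]
Subtracting $m_j$ changes the norm on $[0,3]$ by at most $\sqrt3\mu_j$. This proves Eq.~(\ref{tb}).

\subsection{Long Delays}

Let $\theta\ge1$. The direct signal may now arrive together with many others, of either sign. On the real Laplace axis, however, all paths contribute with the same sign. Put $b=\frac12+\frac\pi2e^{-1/2}$. Then $M_{jj}(1/2)\le b$ and $M_{ii}(1/2)\le b/\sqrt q$. Keeping one term of the Neumann series for $P$ and using Eq.~(\ref{HM}),
\begin{equation}
\hat H_{ij}(1/2)=P_{ij}-\frac1N\sum_kP_{kj}\ge\frac{\sqrt q}{b^2}\,e^{-(1+\theta)/2}C_{ij}-\mu_j .
\label{lap}
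\end{equation}

For an upper bound, let $\nu=3\int_0^1ue^{-u/2}du=12-18e^{-1/2}$ and define
\[
\psi(t)=\begin{cases}0&t<2,\\ \nu e^{-1}(t-2)&2\le t\le3,\\ e^{-t/2}&t>3.\end{cases}
\]
By Eq.~(\ref{paths}), $G_{ij}$ vanishes on $[0,2]$ and is convex on $[2,3]$, because the negative terms start at $t\ge3$. So $G_{ij}(2+u)/u$ is nondecreasing on $(0,1]$. The function $u(e^{-u/2}-\nu u)$ has zero integral on this interval and changes sign once, from positive to negative. It follows that $\int_0^3G_{ij}\,(e^{-t/2}-\psi)\,dt\le0$, and hence
\[
\hat H_{ij}(1/2)\le(H_{ij},\psi)+K\mu_j\le\|H_{ij}\|\,\|\psi\|+K\mu_j .
\]
Now $\|\psi\|^2=e^{-2}(\nu^2/3+e^{-1})<0.7585\,e^{-2}$ and $b^4<4.455$, while $1/(0.7585\times4.455)>0.295$. Comparison with Eq.~(\ref{lap}) proves Eq.~(\ref{tb}) with $\tilde\beta^2=0.295\,q\,e^{1-\theta}$.

\section{The Response at the Source Node}

Here we prove Lemma 3. By Eq.~(\ref{paths}), $G_{jj}=1$ on $[0,\tau_j]$, and for $0\le u\le2$,
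\begin{equation}
G_{jj}(\tau_j+u)=1-C_ju+\tfrac12C_j^2(u-\tau_j)_+^2+\zeta(u).
\label{diag}
\end{equation}
The function $\zeta$ collects the paths $j\to k\to j$ with $k\ne j$. It is a nonnegative combination of functions $(u-v)_+^2$ with $v\ge1$.

On $[1,2]$ we use the test function $\chi(u)=7-4u$, for which
\begin{equation}
\int_1^2\!\chi=1,\quad\int_1^2\!u\chi=\frac76,\quad\int_1^2\!\chi^2=\frac73,\quad
\int_1^2\!(u-v)_+^2\,\chi=-\frac{(v-1)(2-v)_+^3}3\le0\quad(v\ge1).
\label{chi}
\end{equation}
Thus $-\int_1^2G_{jj}(\tau_j+u)\chi(u)\,du\ge\frac76C_j-1$. By Cauchy--Schwarz, the range $1\le u\le2$ contributes at least $\frac37(\frac76C_j-1)_+^2$ to the integral in Eq.~(\ref{L3a}). Earlier times contribute exactly $\tau_j+1-C_j+\frac13C_j^2$. Since $\tau_j\ge1+\vartheta_j$, this proves Eq.~(\ref{L3a}).

For Eq.~(\ref{L3b}), write $T=T_j$. For $0\le u\le2$ we have $g_T(T+u)=1-\sigma_Tu+\frac12\sigma_T^2(u-T)_+^2$. Therefore $G_{jj}(\tau_j+u)-g_T(T+u)=\phi(u)-\xi(u)$, where
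\[
\phi(u)=-\delta_ju+\tfrac12(C_j^2-\sigma_T^2)(u-\tau_j)_+^2+\zeta(u),\qquad
\xi(u)=\tfrac12\sigma_T^2\left[(u-T)_+^2-(u-\tau_j)_+^2\right].
\]
Clearly $\int_0^1\phi^2=\delta_j^2/3$. If $\delta_j\ge0$, Eq.~(\ref{chi}) gives $-\int_1^2\phi\chi\ge\frac76\delta_j$, so $\int_1^2\phi^2\ge\frac7{12}\delta_j^2$. If $\delta_j<0$, then $\phi(u)\ge|\delta_j|[u-x^*(u-1)^2]\ge|\delta_j|$ on $[1,2]$. In both cases the norm of $\phi$ on $[0,2]$ is at least $\sqrt{11/12}\,|\delta_j|\ge0.957|\delta_j|$.

On the other hand,
\[
\phi(u)=(E_{jj}+m_j)(\tau_j+u)+\left[g_T(\tau_j+u)-g_T(T+u)\right]+\xi(u).
\]
On $[0,2]$, the first term has norm at most $\|E_{jj}\|+\sqrt2\mu_j$. The second has norm at most $\vartheta_j\|g_T'\|\le x^*\sqrt J\,\vartheta_j\le0.915\,\vartheta_j$. Since $0\le\xi(u)\le(x^*)^2\vartheta_j(u-1)_+$, the third has norm at most $0.316\,\vartheta_j$. Adding these bounds proves Eq.~(\ref{L3b}).

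\end{document}
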